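\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[left=1.2in,right=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assume}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathscr{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Hp}{\mathsf{H}}
\newcommand{\wt}{\widetilde}
\newcommand{\sn}[1]{[\![#1]\!]}

\title[The large-diffusion limit without convexity]{The Large-Diffusion Limit of
Generative Processes without Convexity: Poincar\'e Inequalities and Minimum Spanning Trees}
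\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The generative process of a diffusion model has a free diffusion coefficient $h$, which
matters once the score is inexact. For strongly log-concave data, Cao, Chen, Luo and Zhou
showed that the leading coefficient $L(h)$ of the sampling error in KL divergence has a
finite limit as $h\to\infty$. They asked how to remove convexity and allow low-dimensional
data. We prove that, among all probability measures on $\R^d$, a finite limit exists for
every admissible score error if and only if the data satisfy a Poincar\'e inequality. The
worst-case value of $L(h)$ tends to exactly half the Poincar\'e constant. We identify the
limit, also for small bounded errors of fixed size, and show that the convergence need not
be exponential. We then treat finite data sets, for which the Poincar\'e inequality fails.
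For a smooth bounded error of any size, the generated law converges to a reweighting of the
data. Its logarithm is obtained by integrating the terminal score error along the Euclidean
minimum spanning tree of the data, provided this tree is unique.
\end{abstract}

\maketitle

\section{Introduction}

A score-based diffusion model \cite{song} adds noise to data, learns the scores of the noisy
marginals, and generates samples by following those marginals backwards. There is a whole
family of dynamics that does this, indexed by a diffusion coefficient $h\ge0$. The
probability flow is $h=0$ and, in our normalization, the usual reverse SDE is $h=1$. They
all have the same output if the score is exact. Otherwise a larger $h$ removes past errors
faster, but it also multiplies the current error by $1+h^2$.

Cao, Chen, Luo and Zhou \cite{cao} studied this competition for a score error $\eps\err$
through the expansion
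\[
\KL(\text{data}\,\|\,\text{generated law})=L(h)\,\eps^2+O(\eps^3).
\]
They showed that an error made before the end of generation is suppressed exponentially in
$h^2$, and that for a general error $L(h)$ has a finite limit determined by the terminal
error \cite[Props.~3.4 and 3.6]{cao}. Their hypothesis is that the potential of every
marginal has Hessian bounded above, and bounded below by the identity. It excludes
multimodal data, data on a submanifold, and the empirical measure of a training set.
Removing convexity and including low-dimensional data is their fourth open question. We
address it in the following form: {\bf for which data does the sampling error stay bounded
as $h\to\infty$, and what does the model generate in that limit?}

\subsection*{Related works}
One line of work chooses $h$ by minimizing an upper bound on the KL divergence
\cite{albergo,follmer,wu}. In the present setting that bound carries the factor
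$(1+h^2)^2/h^2$, which diverges as $h\to\infty$. Schaeffer, Rosa and Valle \cite{srv},
extending \cite{nie}, obtain contraction for arbitrary schedules from log-Sobolev
inequalities. Their estimates need no convexity. They are upper bounds on the reverse
divergence, with the score error averaged under the generated law. Differential inequalities
for $\chi^2$ under uniformly bounded score errors appear in \cite{llt}. For $h=1$,
Giapitzakis, Moitra, Risteski and Rohatgi \cite{gmrr} bound the score contribution to the
total variation error by a multiple of $\eps\sqrt{1+\log(1+C_P)}+\eps^2T$, where $C_P$ is
the Poincar\'e constant of the data and $T$ is the horizon. They also give
information-theoretic lower bounds. The role of isoperimetry in score matching without noise
was identified in \cite{khr}. The observation that only the gradient part of an error enters
the marginal dynamics is from \cite{horvat,ktv}, and we use it below. These results do not
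determine the limit $h\to\infty$.

For finite data we borrow the viewpoint of metastability. Reduction to a network of wells
and spanning-tree formulas for invariant measures are classical \cite{fw,begk}. Integrals
along transition paths occur in the non-reversible Eyring--Kramers prefactor \cite{br}. Here
the landscape changes with time, its barriers become cusps, and each pair of wells
eventually falls out of equilibrium, so we give a direct proof.

\subsection*{Our approach}
We measure the perturbation in $L^2$ of the exact marginal, whereas \cite{cao} uses the
equilibrium of the frozen generator. The transport term then cancels, as it does in the
entropy identities of \cite{srv}, and no Hessian bound is needed. Singular data are reached
by carrying a Helmholtz decomposition along the forward process. For finite data we compute
the flux across each edge of the minimum spanning tree, and control the resulting network
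uniformly over its exponentially separated rates.

\subsection*{Main contributions}
\begin{itemize}[leftmargin=1.5em]
\item We replace strong convexity by a condition that is \emph{necessary and sufficient},
the Poincar\'e inequality. The data need not have a density. We find the limit of $L(h)$ and
its exact worst case $C_P/2$ (Theorem~\ref{thm:main}).
\item For small bounded errors the $O(\eps^3)$ remainder is uniform in $h\ge1$, in $T$ and
in the dimension. We also find the limit at fixed $\eps$ (Theorem~\ref{thm:eps}).
\item For regular gradient errors the limit exists for \emph{every} data distribution. Under
a Poincar\'e inequality the rate is $h^{-2}$ (Prop.~\ref{prop:grad}). This rate is sharp
even for Gaussian data (\S\ref{sec:ex}).
\item For finite data sets and smooth bounded errors of \emph{any size}, we determine the
limiting generated law in terms of the minimum spanning tree (Theorem~\ref{thm:mst}). To our
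knowledge this phenomenon has not been described before.
\end{itemize}

\subsection*{Notation convention}
The horizon $T>0$ is fixed. Forward time is $\tau$ and generative time is $t=T-\tau$. The
forward marginals are $p_\tau$, and $q_t:=p_{T-t}$. The symbols $\|\cdot\|_t$,
$\langle\cdot,\cdot\rangle_t$, $\Var_t$ and $\Cov_t$ refer to $L^2(q_t)$; thus $\|\cdot\|_T$
is the norm of $L^2(p_0)$. We put $\dv_tG:=q_t^{-1}\nabla\cdot(q_tG)$ and
$\Delta_t:=\dv_t\nabla$. The coefficient $h>0$ is constant in time, and $\gamma:=h^2$.

\section{Background}

\subsection*{Score-based generative models}
Let $p_0$ be any Borel probability measure on $\R^d$. The forward process is
$\mathrm dX_\tau=-\frac12X_\tau\dd\tau+\mathrm dW_\tau$ with $X_0\sim p_0$. With the learned
score $\nabla\log q_t+\eps\err_t$, the generative process is
\begin{equation}\label{eq:gen}
\mathrm d\wt Y_t=\Big(\frac12\wt Y_t+\frac{1+h^2}{2}\big(\nabla\log q_t+\eps\err_t\big)(\wt Y_t)\Big)\dd t
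+h\dd W_t,\qquad \wt Y_0\sim p_T .
\end{equation}
Its law at time $t$ is $\wt q_t$. For $\eps=0$ we call the process $Y_t$; its law is $q_t$
for every $h$. As in \cite{cao}, we leave initialization and discretization errors aside.

\subsection*{The leading-order error}
For a Borel field with $\int_0^T\|\err_t\|_t^2\dd t<\infty$, define $u_t=u_t[\err]$ and $L$ by
\begin{equation}\label{eq:L}
M_t:=\frac{1+h^2}{2h}\int_0^t\err_s(Y_s)\cdot\mathrm dW_s,\qquad
u_t(Y_t):=\E[M_t\mid Y_t],\qquad L(h):=\frac12\|u_T\|_T^2 .
\end{equation}
If $\err$ is bounded, Girsanov's theorem shows that $r_t:=\mathrm d\wt q_t/\mathrm dq_t$ is
given by
\begin{equation}\label{eq:gir}
r_t(Y_t)=\E\big[e^{\eps M_t-\eps^2\langle M\rangle_t/2}\mid Y_t\big].
\end{equation}
Hence $r_t$ and $1/r_t$ have all moments, and $r_T=1+\eps u_T+O(\eps^2)$ in each $L^k(p_0)$,
$k<\infty$. At fixed $h$ this gives $\KL(p_0\|\wt q_T)=L(h)\eps^2+O(\eps^3)$. When $p_0$ has
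a density, $u_Tp_0$ is the first variation $v_T$ of \cite{cao}, so $L$ is the quantity
studied there.

\section{Asymptotic analysis for general data}

\subsection{Set-up and assumptions}
The Poincar\'e constant $C_P(\mu)\in[0,\infty]$ is the least $C$ such that
$\Var_\mu\psi\le C\int|\nabla\psi|^2\dd\mu$ for all $\psi\in C_c^\infty(\R^d)$. Write
$C_P:=C_P(p_0)$ and $\bar C:=\max\{1,C_P\}$. Poincar\'e constants are subadditive under
convolution, so
\begin{equation}\label{eq:CP}
C_P(p_\tau)\le e^{-\tau}C_P+1-e^{-\tau}\le\bar C .
\end{equation}
The constant is finite for all log-concave laws, and for positive continuous densities on
compact connected submanifolds. It is also finite for many multimodal laws: if $\mu$ is
supported in a ball of radius $R$, then \cite{bgmz}
\begin{equation}\label{eq:bgmz}
C_P\big(\mu*\mathcal N(0,\sigma^2I)\big)\le\sigma^2e^{4R^2/\sigma^2}.
\end{equation}

For a limit to depend only on the terminal error, the error must have a terminal value.

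\begin{assume}[Admissible errors]
We have $\int_0^T\|\err_t\|_t^2\dd t<\infty$, and $\err_{T-\tau}(X_\tau)\to\err_T(X_0)$ in
$L^2$ as $\tau\downarrow0$.
\end{assume}

Every bounded continuous field is admissible. No derivative of $\err$ is required.

Let $\Pi$ be the orthogonal projection of $L^2(p_0;\R^d)$ onto the closure of
$\{\nabla\psi:\psi\in C_c^\infty\}$. If $C_P<\infty$, the map
$\nabla\psi\mapsto\psi-\int\psi\dd p_0$ is well defined, and extends to a linear map of norm
$\sqrt{C_P}$ from that closure to $L^2(p_0)$. We denote its composition with $\Pi$ by $\Hp$.
Thus $\Hp E$ is the centered potential of the gradient part of $E$. This definition also
makes sense for singular $p_0$.

\subsection{The score is perturbed by a pulse}
Let $\err_t=E\,\delta_{t-s}$ with $s<T$ and $E,\dv_sE\in L^2(q_s)$. As in \cite{cao}, this
means that $u_T(Y_T)=-\frac{1+h^2}{2}\E[\dv_sE(Y_s)\mid Y_T]$.

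\begin{prop}\label{prop:pulse}
For every $p_0$ and every $h>0$,
\[
L(h)\le\frac{(1+h^2)^2}{8}\,\|\dv_sE\|_s^2\,\exp\Big(-h^2\int_s^T\frac{\mathrm dt}{C_P(q_t)}\Big).
\]
The exponential is at most $\big(1+(e^{T-s}-1)/C_P\big)^{-h^2}$. Both inequalities are
equalities if $p_0$ is an isotropic Gaussian and $E$ is constant.
\end{prop}

This is the $\chi^2$ counterpart of the contraction in \cite{srv}. We record it for
comparison with \cite[Prop.~3.4]{cao}, which needs convexity and a threshold on $h$, and
loses a factor exponential in $d$. See Appendix~\ref{app:pulse} for the proof.

\subsection{General error in the score}
Let $\Lambda(h)$ be the supremum of $L(h)$ over admissible errors with
$\sup_t\|\err_t\|_t\le1$.

\begin{theorem}\label{thm:main}
Let $p_0$ be any probability measure on $\R^d$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item If $C_P<\infty$ and $\err$ is admissible, then $u_T\to\Hp\err_T$ in $L^2(p_0)$ as
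$h\to\infty$. In particular,
\[
\lim_{h\to\infty}L(h)=\frac12\|\Hp\err_T\|_T^2\le\frac{C_P}{2}\|\Pi\err_T\|_T^2 .
\]
\item Whether or not $C_P$ is finite, $\lim_{h\to\infty}\Lambda(h)=C_P/2$.
\item If $C_P=\infty$, there is an admissible error, independent of $h$, with
$\sup_t\|\err_t\|_t\le1$ and $\limsup_{h\to\infty}L(h)=\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. In the setting of \cite{cao} one has
$-\nabla^2\log p_0\succeq m_0I$, so $C_P\le1/m_0$. Integration by parts gives
$\|\Pi E\|_T^2=-\langle\Hp E,\dv_TE\rangle_T$, and hence $\|\Hp E\|_T\le C_P\|\dv_TE\|_T$.
Part (i) therefore contains the bound $\|\dv_T\err_T\|_T^2/(2m_0^2)$ of
\cite[Prop.~3.6]{cao}. Its value agrees with the eigenfunction series in the proof given
there.

Part (ii) also compares two choices of $h$. At $h=1$ one has
$\Lambda(1)\le4+\frac12\log\bar C$ (Appendix~\ref{app:main}), a first-order analogue of
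\cite{gmrr}. Large diffusion turns this logarithmic dependence on $C_P$ into a linear one.

\subsection{Errors of fixed size}
The definition of $L$ sends $\eps\to0$ before $h\to\infty$. The next result justifies
exchanging the two limits. It is proved in Appendix~\ref{app:eps}.

\begin{theorem}\label{thm:eps}
Let $C_P<\infty$, let $\err$ be bounded, and suppose that
$\delta:=|\eps|\,\|\err\|_\infty\sqrt{\bar C}\le1/20$. Then
\[
\sup_{h\ge1}\big|\KL(p_0\|\wt q_T)-\eps^2L(h)\big|\le700\,\delta^3 .
\]
If $\err$ is also admissible, then as $h\to\infty$ the ratio $r_T$ converges in $L^2(p_0)$
to the unique solution of
\begin{equation}\label{eq:fix}
r_\infty=1+\eps\,\Hp(r_\infty\err_T),
\end{equation}
and $\KL(p_0\|\wt q_T)\to\KL(p_0\|r_\infty p_0)$.
\end{theorem}

For smooth positive $p_0$, equation \eqref{eq:fix} says that $r_\infty p_0$ solves the
stationary Fokker--Planck equation of Langevin dynamics with the learned terminal score. We
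assume a uniform bound on the error because, at fixed $\eps$, Langevin dynamics is not robust
to errors that are small only in $L^2$ \cite{llt,ccsw}.

\subsection{Gradient errors}
If the network parameterizes the log-density, the error is a gradient. For regular errors of
this kind no functional inequality is needed.

\begin{prop}\label{prop:grad}
Let $\err_t=\nabla\psi_t$ with $\psi\in C^{1,2}([0,T]\times\R^d)$. Suppose that the
$L^4(q_t)$ norms of $\psi_t$, $\nabla\psi_t$ and
$f_t:=-\partial_t\psi_t+\frac12\Delta\psi_t-\frac12x\cdot\nabla\psi_t$ are at most $A$ for
all $t$. Put $\bar\psi_t:=\psi_t-\int\psi_t\dd q_t$. Then, for every $p_0$, we have
$u_T\to\bar\psi_T$ in $L^2(p_0)$ and $L(h)\to\frac12\Var_{p_0}\psi_T$ as $h\to\infty$. If
$C_P<\infty$, then moreover
\begin{equation}\label{eq:rate}
\|u_t-\bar\psi_t\|_t\le A\big(4\bar Ch^{-2}+e^{-h^2t/(4\bar C)}\big),\qquad 0\le t\le T .
\end{equation}
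\end{prop}

See Appendix~\ref{app:grad} for the proof.

\subsection{Finite data sets}
Now let $p_0=\sum_{i=1}^N\omega_i\delta_{x_i}$, with $N\ge2$ distinct points and all
$\omega_i>0$. Then $C_P=\infty$, and the results above give no limit for errors that are not
gradients. By \eqref{eq:gir}, a bounded error can only change the weights of the points. A
Euclidean minimum spanning tree is a tree on the points whose total edge length is least. It
is unique if, for instance, all pairwise distances differ.

\begin{theorem}\label{thm:mst}
Suppose that the Euclidean minimum spanning tree of $x_1,\dots,x_N$ is unique. Let $\err$
and its spatial derivatives up to order two be bounded and continuous on $[0,T]\times\R^d$.
Define $\phi\in\R^N$, up to an additive constant, by
\[
\phi_j-\phi_i=\int_0^1\err_T\big(x_i+s(x_j-x_i)\big)\cdot(x_j-x_i)\dd s
\qquad\text{for each edge }\{i,j\}\text{ of the tree}.
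\]
Put $\omega_i^\eps:=\omega_ie^{\eps\phi_i}/\sum_k\omega_ke^{\eps\phi_k}$. Then, for every
$\eps_0\in(0,\infty)$,
\begin{equation}\label{eq:mst}
\lim_{h\to\infty}\ \sup_{0<|\eps|\le\eps_0}\ \max_i\ \frac{|\wt q_T(\{x_i\})-\omega_i^\eps|}{|\eps|}=0 .
\end{equation}
Consequently $L(h)\to\frac12\Var_\omega\phi$ and, for every $\eps\in\R$,
\[
\lim_{h\to\infty}\KL(p_0\|\wt q_T)=\log\sum_i\omega_ie^{\eps\phi_i}-\eps\sum_i\omega_i\phi_i .
\]
\end{theorem}

The proof is in Appendix~\ref{app:mst}; the intuition is as follows. For large $h$, clusters
of data keep exchanging mass until the noise variance is very small. By then almost all
exchange between two clusters uses the shortest segment joining them. Their relative weight
records the work done by the error along that segment, and then freezes. Unlike in
Theorem~\ref{thm:main}, the limit depends on values of $\err_T$ \emph{outside} the support of
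the data.

\section{Examples}\label{sec:ex}

\subsection*{Example 1: 1D Gaussian}
Let $p_0=\mathcal N(0,\sigma^2)$ with $\sigma<1$, which satisfies the assumptions of
\cite{cao}. Put $s_\tau:=e^{-\tau}\sigma^2+1-e^{-\tau}$ and
$\theta(\tau):=\int_0^\tau s_v^{-1}\dd v$. Take the spatially constant error
$\err_{T-\tau}:=e^{-\tau/2}(1+\theta(\tau))/s_\tau$. Then $\wt Y_{T-\tau}$ is Gaussian with
variance $s_\tau$ and mean $\eps e^{-\tau/2}n(\theta(\tau))$, where
\[
-n'(\theta)=a\,(1+\theta-n),\qquad n(\theta(T))=0,\qquad a:=(1+h^2)/2 .
\]
So $n(0)=1+a^{-1}-(1+\theta(T)+a^{-1})e^{-a\theta(T)}$, and
\[
L(h)=\frac{n(0)^2}{2\sigma^2}=\frac1{2\sigma^2}+\frac{2}{\sigma^2h^2}+O(h^{-4}).
\]
The order $h^{-2}$ in \eqref{eq:rate} is therefore sharp. The convergence of $L(h)$ for a
general error is described in \cite{cao} as exponentially fast, and this example shows that
it need not be. The asymptotic inequalities displayed in \cite[Prop.~3.6]{cao} are not
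contradicted, since they have a fixed multiplicative slack.

\subsection*{Example 2: a rotation on the circle}
In $\R^2$, let $\err_t(x)=\beta(|x|)x^\perp$. Here $x^\perp$ is $x$ rotated by $\pi/2$, and
$\beta$ is a smooth compactly supported cutoff equal to one on $[0,2]$. If $p_0$ is uniform
on the unit circle, then $\dv_t\err_t=0$. Hence $\wt q_T=p_0$ for all $h$ and $\eps$.

Now let $p_0$ be the empirical measure of $N$ independent uniform points on the circle.
Almost surely the minimum spanning tree is unique, and joins consecutive points except across
the largest gap. The integral of $\err$ along a counterclockwise chord of angle $\alpha$ is
$\sin\alpha$. The gaps tend to zero, so the empirical law of the $\phi_i$, normalized by
$\min_i\phi_i=0$, tends to the uniform law on $[0,2\pi]$. Theorem~\ref{thm:mst} gives
\[
\lim_{N\to\infty}\lim_{h\to\infty}L(h)=\frac{\pi^2}{6}\qquad\text{almost surely}.
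\]
An error that is invisible for the population thus biases the empirical model by an amount
that does not vanish with the sample size.

\section{Summary and outlook}
The Poincar\'e inequality is exactly the condition under which $L(h)$ has a finite limit for
all admissible errors. For regular gradient errors it can be dropped. For finite data sets,
the limit for smooth errors is read off the minimum spanning tree.

Several questions remain. (1) Theorem~\ref{thm:mst} has no rate. We expect a power of
$1/\log h$, but have not proved it. (2) We do not treat ties between spanning trees, or
general errors on a union of several manifolds. (3) We do not optimize over finite or
time-dependent $h$, and we ignore the discretization cost of large $h$.

\appendix

\section{Preliminary results}

\subsection{The equations for $u$ and $r$}
For $\tau>0$, the law $p_\tau$ is a Gaussian convolution of variance
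$\sigma_\tau^2=1-e^{-\tau}$. It has a smooth positive density,
$|\log p_\tau|\le C(1+|x|^2)$, and $\log p_\tau+|x|^2/(2\sigma_\tau^2)$ is convex. A convex
function of quadratic growth has a gradient of linear growth, so
\begin{equation}\label{eq:growth}
|\nabla\log q_t(x)|\le C(1+|x|),\qquad\text{locally uniformly in }t<T .
\end{equation}
Thus $Y$ is well defined on $[0,T)$. Also $\E|\nabla\log p_\tau(X_\tau)|\le\sqrt d/\sigma_\tau$,
which is integrable at zero. Hence $Y_T=\lim_{t\uparrow T}Y_t$ exists almost surely and has
law $p_0$. For bounded $\err$, Girsanov's theorem gives a unique weak solution of
\eqref{eq:gen} on $[0,T]$.

Put $b_t:=\frac12(x+\nabla\log q_t)$ and $D:=\partial_t+b_t\cdot\nabla$, so that
$\partial_tq_t+\nabla\cdot(b_tq_t)=0$. Apply It\^o's formula to $\varphi(Y_t)M_t$ and to
$\varphi(\wt Y_t)$, for $\varphi\in C_c^\infty$. In the sense of distributions,
\begin{equation}\label{eq:pde}
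Du=\frac\gamma2\Delta_tu-\frac{1+\gamma}2\dv_t\err,\qquad
Dr=\frac\gamma2\Delta_tr-\frac{1+\gamma}2\dv_t(\eps r\err),
\end{equation}
with $u_0=0$ and $r_0=1$. Likewise, for $w_s\in L^2(q_s)$, the \emph{free solution}
$w_t(Y_t):=\E[w_s(Y_s)\mid Y_t]$ satisfies $Dw=\frac\gamma2\Delta_tw$ for $t>s$.

By continuity of paths, the measures $q_t$, $u_tq_t$, $r_tq_t$ and $w_tq_t$ are weakly
continuous up to $t=T$. The identity
$\|w\|_t^2=\sup_{\varphi\in C_c}\int(2\varphi w-\varphi^2)\dd q_t$ shows that the
corresponding norms are lower semicontinuous at $T$. The same is true of $f$-divergences
between $\wt q_t$ and $q_t$. Upper bounds proved for $t<T$ therefore extend to $t=T$, and we
use this without further comment.

\subsection{The energy identity}
\begin{lemma}\label{lem:energy}
Let $w_tq_t$ be weakly continuous in $t$, and suppose that
$Dw=\frac\gamma2\Delta_tw-\dv_tG+f$ on $(s,T)\times\R^d$. Assume that
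$\sup_t\|w_t\|_t<\infty$ and $\int_s^T(\|G_t\|_t^2+\|f_t\|_t^2)\dd t<\infty$. Then
$\Var_tw_t$ is locally absolutely continuous on $(s,T)$, and
\[
\frac{\mathrm d}{\mathrm dt}\Var_tw=-\gamma\|\nabla w\|_t^2+2\langle\nabla w,G\rangle_t+2\Cov_t(w,f).
\]
\end{lemma}

\begin{proof}
Locally, $(\partial_t-\frac\gamma2\Delta)w\in L^2_tH^{-1}_x$. Interior regularity for the
heat equation gives $w\in L^2_tH^1_x\cap C_tL^2_x$ locally. Let $\chi_n(x)=\chi(x/n)$ be a
standard cutoff. Testing with $2w\chi_n^2q_t$ gives
\[
\frac{\mathrm d}{\mathrm dt}\int w^2\chi_n^2\dd q_t
=\int\big(-\gamma|\nabla w|^2+2G\cdot\nabla w+2fw\big)\chi_n^2\dd q_t
+\int\big(w^2b-\gamma w\nabla w+2wG\big)\cdot\nabla\chi_n^2\dd q_t .
\]
We have $|\nabla\chi_n|\le C/n$. By \eqref{eq:growth}, $b\cdot\nabla\chi_n$ is bounded
uniformly in $n$ and tends to zero pointwise. Young's inequality shows that
$\|\nabla w\|_t^2$ is locally integrable in $t$, and the last integral then vanishes as
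$n\to\infty$. Testing with $\chi_n^2q_t$ gives in the same way
$\frac{\mathrm d}{\mathrm dt}\int w\dd q_t=\int f\dd q_t$.
\end{proof}

For $t<T$, the Poincar\'e inequality for $q_t$ applies to such $w_t$, by cutoff and
mollification. Now take $u=u[G]$, which has mean zero. Let $y(t):=\|u_t\|_t^2$, so that
$y(0+)=0$ by \eqref{eq:L}. The lemma gives
$y'=-\gamma\|\nabla u\|_t^2+(1+\gamma)\langle\nabla u,G\rangle_t$. Two uses of Young's
inequality yield
\begin{equation}\label{eq:two}
y'\le\frac{(1+\gamma)^2}{4\gamma}\|G_t\|_t^2,\qquad
y'\le\frac\gamma2\Big((1+\gamma^{-1})^2\|G_t\|_t^2-\frac{y}{C_P(q_t)}\Big).
\end{equation}
The lemma also gives uniqueness for the linear equation. Comparing the two equations in
\eqref{eq:pde}, we obtain for bounded $\err$ the exact identity
\begin{equation}\label{eq:duhamel}
r-1=u[\eps r\err].
\end{equation}

\section{Proofs of Prop.~\ref{prop:pulse}, Prop.~\ref{prop:grad} and Theorem~\ref{thm:main}}

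\subsection{Proof of Prop.~\ref{prop:pulse}}\label{app:pulse}
Let $w$ be the free solution with $w_s=\dv_sE$. It has mean zero, and
Lemma~\ref{lem:energy} gives
$\frac{\mathrm d}{\mathrm dt}\|w\|_t^2\le-\gamma\|w\|_t^2/C_P(q_t)$. This proves the first
bound. The second follows from \eqref{eq:CP} and
\[
\int_0^{T-s}\frac{\mathrm d\tau}{e^{-\tau}C_P+1-e^{-\tau}}=\log\Big(1+\frac{e^{T-s}-1}{C_P}\Big).
\]
In the Gaussian case $w_t$ is linear in $x$. The Poincar\'e inequality for $w_t$ and the
first inequality of \eqref{eq:CP} are then equalities.\qed

\subsection{Proof of Prop.~\ref{prop:grad}}\label{app:grad}
Direct computation gives $D\psi=\frac12\Delta_t\psi-f$. Hence $w:=u-\psi$ solves
\begin{equation}\label{eq:w}
Dw=\frac\gamma2\Delta_tw-\dv_t\nabla\psi+f .
\end{equation}
The forcing no longer depends on $\gamma$. Note that $\Var_tw=\|u_t-\bar\psi_t\|_t^2$. The
$L^4$ bound makes $t\mapsto\psi_t(Y_t)$ continuous in $L^2$, which justifies the passage to
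$t=0$ and $t=T$ below.

If $C_P<\infty$, Lemma~\ref{lem:energy} gives
\[
\frac{\mathrm d}{\mathrm dt}\Var_tw\le-\gamma\|\nabla w\|_t^2+4A\sqrt{\bar C}\,\|\nabla w\|_t
\le-\frac{\gamma}{2\bar C}\Var_tw+\frac{8A^2\bar C}{\gamma}.
\]
Since $\Var_0w\le A^2$, this proves \eqref{eq:rate}.

For general $p_0$, write $w=w^1+w^2$, where $w^1$ is the free solution starting from
$-\psi_0$. Then $\Var_tw^1$ is nonincreasing, and
$\gamma\int_0^T\|\nabla w^1\|_t^2\dd t\le A^2$. The function $w^2$ solves \eqref{eq:w} with
zero initial value, so
\begin{equation}\label{eq:w2}
\frac{\mathrm d}{\mathrm dt}\Var_tw^2\le-\frac\gamma2\|\nabla w^2\|_t^2+\frac{2A^2}{\gamma}+2\Cov_t(w^2,f).
\end{equation}
By Gr\"onwall's inequality, $\sup_t\Var_tw^2$ and $\gamma\int_0^T\|\nabla w^2\|_t^2\dd t$ are
bounded uniformly in $h\ge1$.

Any sequence $h\to\infty$ thus has a subsequence along which $\|\nabla w^k_t\|_t\to0$ for
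almost every $t$ and $k=1,2$. Fix such a $t<T$. The centered functions
$w_t^k-\int w_t^k\dd q_t$ are bounded in $L^2(q_t)$. By the Poincar\'e inequality on balls,
they are precompact in $L^2_{\rm loc}$ and their limit points are constants. These constants
are zero, by centering and uniform integrability. So the centered functions tend to zero in
$q_t$-probability and weakly in $L^2(q_t)$.

The squares of $w^1_t$ are uniformly integrable, because $w^1_t(Y_t)$ is a conditional
expectation of an $L^2$ variable with a fixed law. Hence $\Var_tw^1\to0$, and by monotonicity
$\Var_Tw^1\to0$. Weak convergence gives $\Cov_t(w^2,f)\to0$ for almost every $t$. Dominated
convergence in \eqref{eq:w2} then gives $\Var_Tw^2\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
For a family of functions or fields $G$, which may depend on $h$, define the seminorm
\[
\sn G:=\lim_{a\downarrow0}\ \limsup_{h\to\infty}\ \sup_{T-a\le t\le T}\|G_t\|_t .
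\]
Suppose that $C_P<\infty$ and that $\int_0^T\|G_t\|_t^2\dd t$ stays bounded as $h\to\infty$.
The first inequality in \eqref{eq:two} gives $y(T-2a)=O(\gamma)$. On $[T-2a,T]$ we have
$C_P(q_t)\le C_P+2a$. For $t\ge T-a$, the second inequality therefore gives
\[
y(t)\le O(\gamma)\,e^{-\gamma a/(2C_P+4a)}+(1+\gamma^{-1})^2(C_P+2a)\sup_{s\ge T-2a}\|G_s\|_s^2 .
\]
It follows that
\begin{equation}\label{eq:semi}
\sn{u[G]}\le\sqrt{C_P}\,\sn G .
\end{equation}

\emph{Part (i).} Let $S:=\err_T-\Pi\err_T$, and define
$S_{T-\tau}(X_\tau):=\E[S(X_0)\mid X_\tau]$. For $\varphi\in C_c^\infty$, the function
$\varphi_\tau(x):=\E[\varphi(X_\tau)\mid X_0=x]$ is a Schwartz function. So
$\nabla\varphi_\tau$ lies in the range of $\Pi$, and
\[
\langle S_{T-\tau},\nabla\varphi\rangle_{T-\tau}=\E[S(X_0)\cdot\nabla\varphi(X_\tau)]
=e^{\tau/2}\langle S,\nabla\varphi_\tau\rangle_T=0 .
\]
Thus $\dv_tS_t=0$, and $u[(S_t)_t]=0$ by uniqueness.

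Fix $\psi\in C_c^\infty$ and put $G_t:=\err_t-\nabla\psi-S_t$. By Jensen's inequality and
admissibility,
\[
\|G_{T-\tau}\|_{T-\tau}\le\big\|\err_{T-\tau}(X_\tau)-\nabla\psi(X_\tau)-S(X_0)\big\|_{L^2}
\longrightarrow\|\Pi\err_T-\nabla\psi\|_T\qquad(\tau\downarrow0).
\]
We have $u[\err]=u[G]+u[\nabla\psi]$. Apply \eqref{eq:semi} to the first term and
\eqref{eq:rate} to the second. For every bounded continuous $\varphi$,
\[
\sn{u[\err]-\varphi}\le\sqrt{C_P}\,\|\Pi\err_T-\nabla\psi\|_T+\|\Hp\nabla\psi-\varphi\|_T .
\]
Letting $\nabla\psi\to\Pi\err_T$, we obtain
\begin{equation}\label{eq:strong}
\sn{u[\err]-\varphi}\le\|\Hp\err_T-\varphi\|_T .
\end{equation}
Hence $\limsup_h\|u_T-\Hp\err_T\|_T\le2\|\Hp\err_T-\varphi\|_T$. Bounded continuous functions
are dense in $L^2(p_0)$, so (i) follows.

\emph{Part (ii).} For the upper bound we may assume $C_P<\infty$. It is then \eqref{eq:semi},
applied to errors that nearly attain $\Lambda(h)$. For the lower bound, fix
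$\psi\in C_c^\infty$ and $\eta>0$. Choose a smooth $\vartheta:[0,T]\to[0,1]$ with
$\vartheta(T)=1$, supported so close to $T$ that
$\sup_t\|\vartheta(t)\nabla\psi\|_t\le\|\nabla\psi\|_T+\eta$. Prop.~\ref{prop:grad} holds for
every $p_0$. Applied to $\vartheta(t)\psi$, it gives
\[
\liminf_{h\to\infty}\Lambda(h)\ge\frac{\Var_{p_0}\psi}{2(\|\nabla\psi\|_T+\eta)^2}.
\]
The supremum of the right side over $\psi$ and $\eta$ is $C_P/2$.

\emph{Part (iii).} The admissible errors for which $\sup_t\|\err_t\|_t$ is finite form a
Banach space with this norm. For each $h$, the map $\err\mapsto u_T$ is linear and bounded,
with norm $\sqrt{2\Lambda(h)}$. These norms tend to infinity by (ii). The uniform boundedness
principle gives the required error.\qed

\smallskip
Finally we check the bound on $\Lambda(1)$. For $t\le T-\log\bar C$ we have $C_P(q_t)\le2$,
so the second inequality in \eqref{eq:two} gives $y\le8$. On the remaining interval, the
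first inequality adds at most $\log\bar C$.

\section{Proof of Theorem~\ref{thm:eps}}\label{app:eps}

\subsection*{The density ratio}
For $h\ge1$, \eqref{eq:two} gives $\sup_t\|u_t[G]\|_t\le2\sqrt{\bar C}\sup_t\|G_t\|_t$. By
\eqref{eq:duhamel}, the finite number $s:=\sup_t\|r_t-1\|_t$ satisfies $s\le2\delta(1+s)$.
Also $r-1-\eps u=u[\eps(r-1)\err]$. Therefore
\begin{equation}\label{eq:r}
\|\eps u_t\|_t\le2\delta,\qquad\|r_t-1\|_t\le4\delta,\qquad\|r_t-1-\eps u_t\|_t\le8\delta^2 .
\end{equation}

\subsection*{Small values of the ratio}
Let $\Gamma(r):=(r-1)^2/r$. One checks that
\[
r^2\Gamma'^2=\Gamma(\Gamma+4),\qquad
(\Gamma^2)''=2\Gamma'^2\big(1+2(1+r)^{-2}\big)\in[2\Gamma'^2,6\Gamma'^2].
\]
The function $r$ is continuous and positive for $0<t<T$, by local parabolic regularity, and
$r^{\pm1}$ has all moments by \eqref{eq:gir}. We may therefore test \eqref{eq:pde} with
$(\Gamma^2)'(r)\chi_n^2q_t$ and remove the cutoff as in Lemma~\ref{lem:energy}. Write
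$n:=\|\Gamma(r_t)\|_t$ and $m:=\int\Gamma(r_t)\dd q_t\le n$. Since $1+\gamma\le2\gamma$,
Young's and Poincar\'e's inequalities give
\begin{align*}
(n^2)'&=\int(\Gamma^2)''(r)\Big(-\frac\gamma2|\nabla r|^2+\frac{1+\gamma}2\eps r\,\err\cdot\nabla r\Big)\dd q_t\\
&\le\frac\gamma2\Big(-\|\nabla\Gamma(r)\|_t^2+12\eps^2\|\err\|_\infty^2(n^2+4m)\Big)
\le\frac{\gamma}{2\bar C}\big(-n^2+m^2+12\delta^2n^2+48\delta^2n\big).
\end{align*}
On $\{r\ge\frac12\}$ we have $\Gamma(r)\le2(r-1)^2$, while $q_t(r<\frac12)\le64\delta^2$ by
\eqref{eq:r}. So $m\le32\delta^2+8\delta n$, and $m^2\le32\delta^2n+8\delta n^2$. For
$\delta\le1/20$, the last bracket is at most $-n^2/2+80\delta^2n$. As $n(0+)=0$, we get
$n\le160\delta^2$. This extends to $t=T$ because $n^2$ is an $f$-divergence.

\subsection*{The expansion}
We have $\KL(p_0\|\wt q_T)=\int(r_T-1-\log r_T)\dd p_0$, and
\[
\Big|r-1-\log r-\frac12(r-1)^2\Big|=\Big|\int_1^r\Gamma(s)\dd s\Big|\le|r-1|\,\Gamma(r).
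\]
So the divergence is within $4\delta\cdot160\delta^2$ of $\frac12\|r_T-1\|_T^2$. By
\eqref{eq:r}, the latter is within $24\delta^3$ of $\eps^2L(h)$.

\subsection*{The limit}
The map $r\mapsto1+\eps\Hp(r\err_T)$ is a $\delta$-contraction of $L^2(p_0)$, so
\eqref{eq:fix} has a unique solution. Let $\varphi$ be bounded and continuous. Then
$\varphi\err$ is admissible, and $r=1+u[\eps\varphi\err]+u[\eps(r-\varphi)\err]$. By
\eqref{eq:strong} and \eqref{eq:semi},
\[
\sn{r-\varphi}\le\|1+\eps\Hp(\varphi\err_T)-\varphi\|_T+\delta\sn{r-\varphi}
\le(1+\delta)\|r_\infty-\varphi\|_T+\delta\sn{r-\varphi}.
\]
The seminorm is finite by \eqref{eq:r}. Letting $\varphi\to r_\infty$ shows that
$r_T\to r_\infty$ in $L^2(p_0)$. The bound on $n$ keeps $r_T+1/r_T$ bounded in $L^2(p_0)$. So
$r_\infty>0$ almost everywhere, $\log r_T$ is uniformly integrable, and the divergences
converge.\qed

\section{Proof of Theorem~\ref{thm:mst}}\label{app:mst}

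Throughout, $0<|\eps|\le\eps_0$ and $\gamma\ge5$. Constants $c,C>0$ depend only on $p_0$,
$T$, $\err$ and $\eps_0$ unless indicated. We write $d_{ij}:=|x_i-x_j|$.

\subsection{Rescaling and a Feynman--Kac formula}
At time $t=T-\tau$, use the variables $y=e^{\tau/2}x$ and $\nu=e^\tau-1$. Generation runs
from $\bar\nu:=e^T-1$ down to $\nu=0$. The exact marginal becomes $p=\sum_i\omega_ig_i$,
where $g_i=g_{i,\nu}$ is the density of $\mathcal N(x_i,\nu I)$. In the time $-\nu$, the
process \eqref{eq:gen} has generator
\begin{equation}\label{eq:ve}
\frac\gamma2\Delta+\frac{1+\gamma}2(\nabla\log p+\eps F)\cdot\nabla,\qquad
F_\nu(y):=e^{-\tau/2}\err_{T-\tau}(e^{-\tau/2}y).
\end{equation}
Note that $F_0=\err_T$. We now write $r_\nu(y)$ for the density ratio, so $r_{\bar\nu}=1$.
Define
\[
\rho_i:=\frac{\omega_ig_i}{p},\quad
\Sigma:=\sum_i\rho_i|y-x_i|^2,\quad
V:=-\nu\log\sum_i\omega_ie^{-|y-x_i|^2/(2\nu)},\quad
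R:=\sqrt{2V+\nu}.
\]
Differentiation gives
\begin{equation}\label{eq:V}
\begin{gathered}
\nabla V=-\nu\nabla\log p=\sum_i\rho_i(y-x_i),\qquad
\nu\Delta V=\nu d-(\Sigma-|\nabla V|^2),\\
\partial_\nu V=\frac{V-\Sigma/2}{\nu}=\sum_i\rho_i\log\frac{\rho_i}{\omega_i}\in[0,C].
\end{gathered}
\end{equation}
In particular $|\nabla V|^2\le\Sigma\le R^2\le\Sigma+C\nu$. It follows that
$|\nabla R|\le1$, $R\ge\sqrt\nu$, and $\min_i|y-x_i|\le R\le C(1+|y|)$.

Since $\partial_\nu p=\frac12\Delta p$, the Fokker--Planck equation of \eqref{eq:ve} is
equivalent to $\mathcal Ar+\eps Ur=0$, where
\begin{align*}
\mathcal A&:=\frac{2\nu}{\gamma-1}\partial_\nu+\frac{\gamma}{\gamma-1}\nu\Delta
-\Big(\nabla V+\frac{\gamma+1}{\gamma-1}\eps\nu F\Big)\cdot\nabla,\\
U&:=\frac{\gamma+1}{\gamma-1}\big(\nabla V\cdot F-\nu\nabla\cdot F\big).
\end{align*}
We have $|U|\le CR$. Let $(\nu_\theta,Z_\theta)$ be the process with generator $\mathcal A$
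started at $(\nu,y)$, so that $\nu_\theta=\nu e^{2\theta/(\gamma-1)}$. Write
$R_\theta:=R(\nu_\theta,Z_\theta)$.

\begin{lemma}\label{lem:lyap}
Let $K>0$ and $\nu_\Theta\le\bar\nu$. Then
$\E R_\Theta\le e^{-\Theta}R_0+C\sqrt{\nu_\Theta}$, and
\[
\E\exp\Big(2KR_\Theta+K\int_0^\Theta R_\theta\dd\theta\Big)
\le\exp\Big(K(1+e^{-\Theta})R_0+C_K\int_0^\Theta\sqrt{\nu_\theta}\dd\theta\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:V} and $\gamma/(\gamma-1)\ge1$, we have $\mathcal AV\le-\Sigma+C\nu(1+R)$.
Concavity of the square root gives
\[
\mathcal AR\le\frac{\mathcal AV+C\nu}{R}\le-R+C\sqrt\nu .
\]
This proves the first claim. Let $k(\theta):=K(1+e^{\theta-\Theta})$, so that $k'-k+K=0$ and
$k\le2K$. By It\^o's formula and $|\nabla R|\le1$, the process
\[
\exp\Big(k(\theta)R_\theta+K\int_0^\theta R_s\dd s-C_K\int_0^\theta\sqrt{\nu_s}\dd s\Big)
\]
is a positive local supermartingale when $C_K$ is large. This proves the second claim.
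\end{proof}

The Feynman--Kac formula reads
\begin{equation}\label{eq:FK}
r_\nu(y)=\E\big[e^{\eps I}r_{\nu_\Theta}(Z_\Theta)\big],\qquad
I:=\int_0^\Theta U(\nu_\theta,Z_\theta)\dd\theta .
\end{equation}
To justify it, first take $\nu_\Theta=\bar\nu$. By Lemma~\ref{lem:lyap}, the right side is
finite and grows at most exponentially in $y$. It solves $\mathcal Ar+\eps Ur=0$ with value
$1$ at $\bar\nu$. Its product with $p$ is thus a solution of the Fokker--Planck equation that
is bounded for $\nu$ away from zero. There the drift has bounded derivatives, so such a
solution is unique. The Markov property then gives \eqref{eq:FK} for all $\Theta$.

Fix $K>0$ with $(1+\eps_0)|U|\le KR$. Then $e^{\eps I}$ and $|e^{\eps I}-1|/|\eps|$ are both
at most $\exp(K\int_0^\Theta R_\theta\dd\theta)$. Take $\nu_\Theta=\bar\nu$ in \eqref{eq:FK}.
Since $\int_0^\Theta\sqrt{\nu_\theta}\dd\theta\le\gamma\sqrt{\bar\nu}$, we get the crude bound
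\begin{equation}\label{eq:crude}
\mathcal S(\nu):=\sup_y|r_\nu(y)-1|\,e^{-2KR(\nu,y)}\le|\eps|e^{C\gamma},\qquad0<\nu\le\bar\nu .
\end{equation}

\subsection{The density ratio near a data point}
Orient each tree edge as $e=(i,j)$. Removing $e$ splits the vertices into $A_e\ni i$ and
$B_e\ni j$. Put $p_A:=\sum_{k\in A_e}\omega_kg_k$, $p_B:=p-p_A$, and
\[
\chi_e:=\frac2\pi\arctan\sqrt{p_B/p_A},\qquad Q_e(\nu):=\int\chi_e\,(r_\nu-1)\,p\dd y .
\]
Define $z(\nu)\in\R^N$ by
\begin{equation}\label{eq:z}
\omega_kz_k:=\sum_{e\text{ into }k}Q_e-\sum_{e\text{ out of }k}Q_e .
\end{equation}
This is the unique vector with $\sum_k\omega_kz_k=0$ and $\sum_{k\in B_e}\omega_kz_k=Q_e$ for
all $e$. Clearly $|z|\le C\|r_\nu-1\|_{L^1(p)}\le C$. Let $c_0:=\frac14\min_{i\ne j}d_{ij}$.
On the ball of radius $c_0$ about $x_k$, the function $\chi_e$ tends uniformly to
$\mathbf 1_{k\in B_e}$ as $\nu\to0$. Hence, at fixed $h$,
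\begin{equation}\label{eq:zlim}
\omega_k\big(1+z_k(0+)\big)=\wt q_T(\{x_k\}).
\end{equation}

Call $\nu\ge\nu_*:=\gamma^{-3/2}$ the \emph{active range}. In this range, $o(1)$ denotes a
quantity bounded in absolute value by a function of $\nu$ alone that tends to zero with
$\nu$. In particular, it is uniform in $\gamma$, $\eps$ and $y$. For small active $\nu$ we set
\[
\Theta:=\log(1/\nu),\qquad\nu':=\nu_\Theta=\nu^{1-2/(\gamma-1)},\qquad
\mathcal B(\nu):=|\eps|+\mathcal S(\nu').
\]
Since $\gamma^{-1}\le\nu^{2/3}$, we have $\nu'/\nu=1+o(1)$ and
$\int_0^\Theta\sqrt{\nu_\theta}\dd\theta=o(1)$. So \eqref{eq:FK} and Lemma~\ref{lem:lyap} give
\begin{equation}\label{eq:SB}
\mathcal S(\nu)\le C\mathcal B(\nu).
\end{equation}
Let $\psi_i(y)$ be the line integral of $F_0$ along the segment from $x_i$ to $y$, and let
\[
\Omega_i(\nu):=\Big\{y:\ |y-x_i|\le\max_{k,l}d_{kl},\quad
|y-x_j|^2-|y-x_i|^2\ge\nu^{3/4}\ \text{for all }j\ne i\Big\}.
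\]
For small $\nu$ this set contains the ball of radius $c_0$ about $x_i$.

\begin{lemma}\label{lem:well}
In the active range, $r_\nu(y)=(1+z_i(\nu))\,e^{\eps\psi_i(y)}+o(1)\,\mathcal B(\nu)$ for
$y\in\Omega_i(\nu)$.
\end{lemma}

\begin{proof}
\emph{Comparison with a Gaussian process.} Let $\bar Z$ start at $y$, with the noise
coefficient of $Z$ and the drift $-(\bar Z-x_i)$. Then
$\bar Z_\theta=x_i+e^{-\theta}(y-x_i)+G_\theta$, where $G_\theta$ is a centered Gaussian with
$\E|G_\theta|^2\le C\nu$. The covariance of $G_\Theta$ is $(1+o(1))\nu I$.

For $j\ne i$, the function $\ell_j(v):=|v-x_j|^2-|v-x_i|^2$ is affine. The process
$\ell_j(\bar Z)$ has drift $d_{ij}^2-\ell_j$. For small $\nu$, its quadratic variation grows
at rate at most $16d_{ij}^2\nu$. So the drift of $e^{-\ell_j(\bar Z)/(16\nu)}$ is at most
\[
e^{-\ell_j/(16\nu)}\,\frac{\ell_j-d_{ij}^2/2}{16\nu}\le e^{-d_{ij}^2/(32\nu)} .
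\]
By optional stopping, $\ell_j(\bar Z)$ reaches $\frac12\nu^{3/4}$ before time $\Theta$ with
probability at most
\[
e^{\nu^{-1/4}/32}\big(e^{-\nu^{-1/4}/16}+\Theta e^{-c/\nu}\big)=o(1).
\]
While all $\ell_j\ge\frac12\nu^{3/4}$, we have $\rho_j\le Ce^{-c\nu^{-1/4}}$ for $j\ne i$.
By \eqref{eq:V}, the drifts of $Z$ and $\bar Z$ then differ by $O(\nu)$. Girsanov's theorem
bounds the relative entropy of the two processes, stopped on leaving this region, by
$C\nu\Theta$. Thus the laws of $Z$ and $\bar Z$ on $[0,\Theta]$ are $o(1)$ apart in total
variation.

\emph{Evaluation of \eqref{eq:FK}.} Along a path of $\bar Z$ that stays in the region,
\[
U=\frac{\gamma+1}{\gamma-1}\,e^{-\theta}(y-x_i)\cdot F_{\nu_\theta}\big(x_i+e^{-\theta}(y-x_i)\big)
+O(|G_\theta|+\nu).
\]
Since $\E\int_0^\Theta|G_\theta|\dd\theta\le C\Theta\sqrt\nu$, we get $I-\psi_i(y)\to0$ in
probability, uniformly. The same then holds along $Z$. Also, the law of $Z_\Theta$ is within
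$o(1)$ of $g_{i,\nu'}$ in total variation.

Lemma~\ref{lem:lyap}, used with multiples of $K$, bounds every moment of
$|e^{\eps I}-1|/|\eps|$ and of $e^{2KR_\Theta}$. Therefore
\[
\|e^{\eps I}-e^{\eps\psi_i(y)}\|_{L^2}=o(1)|\eps|,\qquad
\E[r_{\nu'}(Z_\Theta)-1]=a_i+o(1)\mathcal S(\nu'),
\]
where $a_i:=\int(r_{\nu'}-1)g_{i,\nu'}\dd y$. Insert these into
$r_\nu(y)=\E e^{\eps I}+\E[e^{\eps I}(r_{\nu'}(Z_\Theta)-1)]$. This proves the lemma with
$a_i$ in place of $z_i$.

\emph{Identification of $a_i$.} Integrate this version of the lemma against $\chi_eg_k$ and
against $g_k$ on the ball of radius $c_0$ about $x_k$. Use $|\psi_k(y)|\le C|y-x_k|$ inside
the ball and \eqref{eq:SB} outside it. We obtain
\[
Q_e=\sum_{k\in B_e}\omega_ka_k+o(1)\mathcal B,\qquad
0=\int(r_\nu-1)p\dd y=\sum_k\omega_ka_k+o(1)\mathcal B .
\]
Hence $z=a+o(1)\mathcal B$.
\end{proof}

The next lemma removes the factor $e^{C\gamma}$ from \eqref{eq:crude}. Put
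$z^*:=\sup_{\nu_*\le\nu\le\bar\nu}|z(\nu)|$.

\begin{lemma}\label{lem:sup}
There is $\nu_1>0$, independent of $\gamma$ and $\eps$, such that
$\mathcal B(\nu)\le C(|\eps|+z^*)$ for $\nu_*\le\nu\le\nu_1$.
\end{lemma}

\begin{proof}
Let $y$ be arbitrary. By \eqref{eq:FK},
\[
|r_\nu(y)-1|\le\E|e^{\eps I}-1|+\E\big[e^{\eps I}|r_{\nu'}(Z_\Theta)-1|\big].
\]
The first term is at most $C|\eps|e^{2KR_0}$, and $\E e^{\eps I}\le Ce^{2KR_0}$. On the event
$\{R_\Theta\le c_0\}$, the point $Z_\Theta$ lies in some $\Omega_i(\nu')$. There
Lemma~\ref{lem:well} gives
\[
|r_{\nu'}(Z_\Theta)-1|\le C(|\eps|+z^*)+o(1)\mathcal S(\nu''),\qquad\nu'':=(\nu')' .
\]
For the complementary event, use the Cauchy--Schwarz inequality and both bounds of
Lemma~\ref{lem:lyap}. Its contribution is at most
\[
C\,\mathcal S(\nu')\,e^{K(1+\nu)R_0}\,(\nu R_0+\sqrt\nu)^{1/2}\le o(1)\,\mathcal S(\nu')\,e^{2KR_0}.
\]
So there is a fixed $\nu_2>0$ such that
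\[
\mathcal S(\nu)\le C(|\eps|+z^*)+\tfrac12\max\{\mathcal S(\nu'),\mathcal S(\nu'')\},
\qquad\nu_*\le\nu\le\nu_2 .
\]
Choose an integer $n\le C\gamma$ so large that $2^{-n}$ cancels the exponential in
\eqref{eq:crude}, and iterate this inequality $n$ times. We have
$(1-2/(\gamma-1))^{2n}\ge c$ uniformly in $\gamma\ge5$. Hence every argument of $\mathcal S$
that occurs lies in $[\nu,\nu^c]$, and the iteration is legitimate if $\nu^c\le\nu_2$. It
gives $\mathcal S(\nu)\le C(|\eps|+z^*)$. Apply this at $\nu'$.
\end{proof}

\subsection{The flux across an edge}
Fix a tree edge $e=(i,j)$, with midpoint $c_e$. Uniqueness of the tree implies
\begin{equation}\label{eq:cut}
d_{kl}>d_{ij}\qquad\text{for all }(k,l)\in(A_e\times B_e)\setminus\{(i,j)\}.
\end{equation}
Otherwise, exchanging the two edges would give another tree that is no longer. Moreover,
$|x_k-c_e|>d_{ij}/2$ for $k\ne i,j$. If not, both $d_{ik}$ and $d_{jk}$ would be less than
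$d_{ij}$, contradicting \eqref{eq:cut}. Put
\[
k_e(\nu):=\frac{\sqrt{\omega_i\omega_j}\,d_{ij}}{\pi\sqrt{2\pi}\,\nu^{3/2}}\,e^{-d_{ij}^2/(8\nu)} .
\]

\begin{lemma}\label{lem:flux}
In the active range,
\[
-\frac{\mathrm dQ_e}{\mathrm d\nu}=\frac{\gamma k_e}{2}
\Big((1+z_i)e^{\eps\psi_i(c_e)}-(1+z_j)e^{\eps\psi_j(c_e)}+o(1)\,\mathcal B(\nu)\Big).
\]
Below the active range, $|Q_e(\nu_*)-Q_e(0+)|\le C|\eps|\,e^{C\gamma-c\gamma^{3/2}}$.
\end{lemma}

\begin{proof}
Write $\chi=\chi_e$. Apply the generator \eqref{eq:ve} to $\chi$, and subtract the same
identity for $\eps=0$:
\begin{equation}\label{eq:Q}
\begin{split}
-\frac{\mathrm dQ_e}{\mathrm d\nu}={}&\frac\gamma2\int(r-1)\,\nabla\cdot(p\nabla\chi)
+\int(r-1)\Big(\frac12\nabla p\cdot\nabla\chi-p\,\partial_\nu\chi\Big)\\
&+\frac{1+\gamma}2\,\eps\int rF\cdot p\nabla\chi .
\end{split}
\end{equation}
Let $\rho^A$ be the probability vector $(\omega_kg_k/p_A)_{k\in A_e}$. Let $m_A$ and $v_A$ be
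the mean and the trace of the covariance of the points $x_k$ under $\rho^A$. Define $\rho^B$,
$m_B$ and $v_B$ likewise, and put $P:=\sqrt{p_Ap_B}$. The choice of $\chi$ gives
\begin{equation}\label{eq:chi}
\begin{gathered}
p\nabla\chi=\frac{P}{\pi\nu}(m_B-m_A),\qquad
p\,\partial_\nu\chi=\frac P\pi\,\partial_\nu\log\frac{p_B}{p_A},\\
\nabla\cdot(p\nabla\chi)=\frac{P}{\pi\nu^2}
\Big(v_B-v_A+(m_B-m_A)\cdot\big(\tfrac12(m_A+m_B)-y\big)\Big).
\end{gathered}
\end{equation}
Thus $|p\nabla\chi|\le C\nu^{-1}P$. Each of $|\nabla\cdot(p\nabla\chi)|$,
$|\nabla p\cdot\nabla\chi|$ and $|p\,\partial_\nu\chi|$ is at most $C\nu^{-2}(1+|y|)P$.

Next, $\sqrt{g_kg_l}=e^{-d_{kl}^2/(8\nu)}g_{kl}$, where $g_{kl}$ is the density of
$\mathcal N(\frac12(x_k+x_l),\nu I)$. Since $P\le\sum_{A_e\times B_e}\sqrt{g_kg_l}$,
\eqref{eq:cut} gives
\[
\int(1+|y|)\,e^{2KR}P\dd y\le Ce^{-d_{ij}^2/(8\nu)}\le C\nu^{3/2}k_e .
\]
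With \eqref{eq:crude}, this bounds $|\mathrm dQ_e/\mathrm d\nu|$ by
$C|\eps|\gamma e^{C\gamma}\nu^{-2}e^{-d_{ij}^2/(8\nu)}$. Integrating over $(0,\nu_*)$ proves
the second claim.

In the active range we use \eqref{eq:SB} instead. The last two terms of \eqref{eq:Q} are at
most $C(\nu^{-1/2}+\gamma\nu^{1/2})k_e\mathcal B$. This is $o(1)\gamma k_e\mathcal B$,
because $\gamma^{-1}\le\nu^{2/3}$.

For the first term, let $\varpi:=\rho_i^A\rho_j^B$, so that
$\sqrt\varpi\,P=\sqrt{\omega_i\omega_jg_ig_j}$. The last bracket in \eqref{eq:chi} is a
polynomial in $(\rho^A,\rho^B)$ with coefficients affine in $y$. When $\varpi=1$ it equals
$(x_j-x_i)\cdot(c_e-y)$. So $\nabla\cdot(p\nabla\chi)$ differs from
\[
J:=\frac{\sqrt{\omega_i\omega_jg_ig_j}}{\pi\nu^2}\,(x_j-x_i)\cdot(c_e-y)
\]
by at most $C\nu^{-2}(1+|y|)(1-\varpi)P$. Furthermore,
\[
(1-\varpi)P\le\sqrt{(1-\varpi)p_Ap_B}\le\sum_{(k,l)\in(A_e\times B_e)\setminus\{(i,j)\}}\sqrt{g_kg_l}.
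\]
By the strict inequality in \eqref{eq:cut}, replacing $\nabla\cdot(p\nabla\chi)$ by $J$
changes the first term of \eqref{eq:Q} by $o(1)\gamma k_e\mathcal B$.

The positive and negative parts of $J$ each have mass $k_e$. Write
$J=k_e(\alpha_i-\alpha_j)$, where $\alpha_i$ and $\alpha_j$ are probability densities on the
$x_i$ side and the $x_j$ side of the bisector. Under either density, $(y-c_e)/\sqrt\nu$ has a
fixed absolutely continuous law with Gaussian tails. We have $\nu^{3/4}=o(\sqrt\nu)$, and all
other data points are strictly farther from $c_e$ than $x_i$ and $x_j$. So $\alpha_i$ gives
mass $1-o(1)$ to $\Omega_i(\nu)\cap\{|y-c_e|\le\nu^{1/4}\}$. Use Lemma~\ref{lem:well} on this
set, and \eqref{eq:SB} with the Cauchy--Schwarz inequality off it. This gives
\[
\int(r-1)\alpha_i\dd y=(1+z_i)e^{\eps\psi_i(c_e)}-1+o(1)\mathcal B .
\]
The same holds for $j$, and the first claim follows.
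\end{proof}

\subsection{Stability of the network}
The rates $k_e$ may have different exponential orders, so we need an estimate that does not
depend on their ratios. The functional below is in the spirit of the Lov\'asz--Simonovits
curve \cite{ls}.

\begin{lemma}\label{lem:net}
Let $\mu$ be a probability vector on the vertices of a finite connected graph, with
$\mu_*:=\min_i\mu_i>0$. Let $\zeta(s)$ be continuously differentiable, with
$\sum_i\mu_i\zeta_i=0$ and
\[
\mu_i\dot\zeta_i=\sum_{j\sim i}\lambda_{ij}(s)\big(\zeta_j-\zeta_i+\xi_{ij}(s)\big).
\]
Assume that $\lambda_{ij}=\lambda_{ji}\ge0$, $\xi_{ij}=-\xi_{ji}$ and $|\xi_{ij}|\le\eta$. Define
\[
\Psi:=\max_A\Big\{\sum_{i\in A}\mu_i\zeta_i-\frac{\eta}{\mu_*}\,\mu(A)\big(1-\mu(A)\big)\Big\},
\]
where $A$ ranges over all sets of vertices. Then
$0\le\Psi\le\max_i|\zeta_i|\le(\Psi+\eta)/\mu_*$. The function $\Psi$ is nonincreasing, and
$\dot\Psi\le-\eta\min_{i\sim j}\lambda_{ij}$ almost everywhere on $\{\Psi>0\}$.
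\end{lemma}

\begin{proof}
The empty set gives $\Psi\ge0$, and $\Psi\le\max_i|\zeta_i|$ is clear. Singletons and their
complements give the third inequality. Suppose that $\Psi>0$, and let $A$ be a maximizer.
Then $A$ is nonempty and proper. Removing $i\in A$ or adding $j\notin A$ cannot increase the
value, so
\[
\zeta_i\ge\frac\eta{\mu_*}\big(1-2\mu(A)+\mu_i\big),\qquad
\zeta_j\le\frac\eta{\mu_*}\big(1-2\mu(A)-\mu_j\big).
\]
Hence $\zeta_i-\zeta_j\ge2\eta$. In $\sum_{i\in A}\mu_i\dot\zeta_i$ the edges inside $A$
cancel. Each edge leaving $A$ contributes at most $-\eta\lambda_{ij}$, and there is at least
one such edge. Finally, $\Psi$ is locally Lipschitz. Its derivative is almost everywhere that
of a maximizing set, and it vanishes almost everywhere on $\{\Psi=0\}$.
\end{proof}

\subsection{Completion of the proof}
Let $\mu:=\omega^\eps$ and $\zeta_i:=\omega_i(1+z_i)/\omega_i^\eps-1$. Then
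$\sum_i\mu_i\zeta_i=0$, $\mu_*\ge c$ and $|\zeta-z|\le C|\eps|$. By the definition of $\phi$,
each tree edge $e=(i,j)$ satisfies $\phi_i+\psi_i(c_e)=\phi_j+\psi_j(c_e)$. Therefore
\[
(1+z_i)e^{\eps\psi_i(c_e)}-(1+z_j)e^{\eps\psi_j(c_e)}
=\frac{e^{\eps(\phi_i+\psi_i(c_e))}}{\sum_k\omega_ke^{\eps\phi_k}}\,(\zeta_i-\zeta_j).
\]
Fix a small $\nu_0\le\nu_1$, and take $\gamma$ so large that $\nu_*\le\nu_0/2$. By
\eqref{eq:z} and Lemmas~\ref{lem:sup} and \ref{lem:flux}, $\zeta$ satisfies the hypotheses of
Lemma~\ref{lem:net} on the tree, in the time $s=-\nu$, for $\nu\in[\nu_*,\nu_0]$. The
parameters satisfy
\[
\lambda_e\ge c\gamma k_e(\nu),\qquad\eta=\varrho(\nu_0)\,(|\eps|+z^*).
\]
Here $\varrho(\nu_0)>0$ is independent of $\gamma$ and $\eps$, and tends to zero with $\nu_0$.

\emph{The initial value.} We claim that $|z(\nu)|\le C(\nu_0)|\eps|$ for $\nu\ge\nu_0$,
uniformly in $\gamma$. By \eqref{eq:bgmz}, the Poincar\'e constants of the marginals are
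bounded on this time interval. So the argument for \eqref{eq:r}, applied on that interval,
proves the claim when $|\eps|$ is below a threshold depending on $\nu_0$. For larger $|\eps|$
it follows from $|z|\le C$.

\emph{A uniform bound.} Since $\Psi$ is nonincreasing,
\[
z^*\le C(\nu_0)|\eps|+C\varrho(\nu_0)(|\eps|+z^*).
\]
Use this once, for a $\nu_0$ with $C\varrho(\nu_0)\le\frac12$. It gives $z^*\le C|\eps|$ for
all large $\gamma$.

\emph{Convergence.} Now let $\nu_0$ be arbitrarily small. We have
$\varrho(\nu_0)|\eps|\le\eta\le C\varrho(\nu_0)|\eps|$, and $\Psi\le C(\nu_0)|\eps|$ at
$\nu=\nu_0$. For $\nu\in[\nu_0/2,\nu_0]$, $\Psi$ decreases at a rate of at least
$c(\nu_0)\gamma|\eps|$ while it is positive. Hence, for $\gamma$ above a threshold
independent of $\eps$, it is zero at $\nu_0/2$ and stays zero down to $\nu_*$. Thus
$|\zeta(\nu_*)|\le C\varrho(\nu_0)|\eps|$. The second claim of Lemma~\ref{lem:flux} and
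\eqref{eq:zlim} now give
\[
\max_i|\wt q_T(\{x_i\})-\omega_i^\eps|\le C|\eps|\big(\varrho(\nu_0)+e^{C\gamma-c\gamma^{3/2}}\big).
\]
Let $\gamma\to\infty$ and then $\nu_0\to0$. This proves \eqref{eq:mst}, and the limit of the
KL divergence follows.

Finally, fix $h$ and let $\eps\to0$ in the quotient in \eqref{eq:mst}. By \eqref{eq:gir}, it
tends to $\omega_i\,|u_T(x_i)-\phi_i+\sum_k\omega_k\phi_k|$. This limit is bounded by the
supremum in \eqref{eq:mst}, so it tends to zero as $h\to\infty$. Hence
$L(h)\to\frac12\Var_\omega\phi$.\qed

\end{document}
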